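# Caching With Few Counters: Near-Tight Dynamic Regret Bounds for Frequency-Based Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhou et al. showed that their gradient-based caching policy NOC has dynamic regret $O(\sqrt{VT})$ against a clairvoyant cache that makes $V$ replacements in $T$ requests, whereas several policies that count requests have linear dynamic regret. This paper determines how far that separation extends. We consider all policies whose caching probabilities depend on the time and on $d$ weighted request counts per content, where the weights are fixed in advance and the counts are read at a bounded resolution. This covers arbitrary functions of window counts and Lipschitz functions of decayed counts. Assume a cache of size $C$, at least $2C$ contents, and $2C\le V\le T$, and let $\gamma_d=2^d/(2^{d+1}-1)$. First, we prove that every such policy has worst-case dynamic regret $\Omega(V(T/V)^{\gamma_d})$, with a constant that depends only on $d$ and the resolution. Second, for known $T$ and $V$, we construct a policy with $d$ window counts that attains this rate up to one logarithm, for all cache and library sizes. The optimal exponents are therefore $2/3,\ 4/7,\ 8/15,\dots$. At any fixed resolution, $(1+o(1))\log_2\log(T/V)$ counters per content are necessary and sufficient to match the rate of NOC.**

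***Index Terms*—Caching, dynamic regret, lower bound, request counters.**

## I. Introduction

We first explain the question, then review the results closest to it, and then describe our approach and what it proves.

### A. Background and Motivation

Zhou et al. [1] evaluate an edge cache by its *dynamic regret*, the number of hits it loses to the best clairvoyant cache with $V$ replacements. Their Nearly Optimal Cache (NOC) runs projected gradient ascent and has regret $O(T^{(1+\delta)/2})$ when $V=O(T^\delta)$. They contrast it with Least Frequently Used (LFU), Least Recently/Frequently Used (LRFU) [2] and Follow the Perturbed Leader (FTPL) [3], for which they obtain linear regret. They also attribute the weaker measured performance of a deep reinforcement learning policy [4] to its hand-designed features, which are request counts over three windows.

These baselines all summarize the past by a few *linear counters*, that is, weighted sums of requests. NOC stores only one number per content, but its projection makes that number a nonlinear function of the requests.

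The counterexamples in [1] target particular rules, such as never forgetting. They leave open whether better weights, a few more counters, or a more expressive decision rule would close the gap. We ask for *the smallest dynamic regret attainable from $d$ linear counters per content*.

### B. Most Related Work

Table I compares the closest results. We write $P$ for path length in general online convex optimization.

**Table I. Comparison With Most Related Work**

| Work | Summary of the past | Decision rule | Result |
|---|---|---|---|
| [1] | one count | LFU, LRFU, FTPL | linear regret |
| [5] | cumulative gradient | regularized-leader type | suboptimal dynamic regret |
| [6] | one sliding window | symmetric, time-invariant | linear regret |
| [7] | one discounted sum | regularized leader | $O(T^{2/3}P^{1/3})$ |
| Here | any $d$ counters of bounded resolution | any, time-varying | $\tilde\Theta(V(T/V)^{\gamma_d})$ for fixed $d$ |

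*Lower bounds for restricted learners.* Jacobsen and Cutkosky [5] treat learners that respond to the cumulative gradient and satisfy some structural conditions. Schneider and Vodrahalli [6] rule out time-invariant symmetric functions of one sliding window. Neither result allows several sums or freely chosen weights.

*Upper bounds from forgetting.* Ahn et al. [7] obtain the exponent $2/3$ by discounting, so the rate of our upper bound is not new for $d=1$. Mhaisen and Iosifidis [8] reach the exponent $1/2$ by pruning the gradient sum, which makes the state nonlinear.

*Few time scales.* Lu and Hazan [9] obtain regret $\tilde O(|I|^{(1+\varepsilon)/2})$ on every interval $I$ from $O(\varepsilon^{-1}\log\log T)$ base learners. Their method also stores iterates and performance-dependent weights, which are not counters. Their impossibility result concerns the recursion used in their analysis, and not all algorithms in a class.

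### C. Methodology and Contributions

For the lower bound, we vary popularity on $d+1$ time scales. Some combination of these variations leaves the means of all $d$ counters unchanged, and a Fourier argument shows that no admissible rule reliably recovers its sign. For the upper bound, each short window corrects the cache proposed by the next longer one. A network flow argument charges these corrections only to the contents that the competitor replaces.

▷ For at least $2C$ contents and $2C\le V\le T$, every policy with $d$ counters of resolution $B$ has regret $\Omega_{d,B}(V(T/V)^{\gamma_d})$ (Theorem 1).

▷ For known $T$ and $V$ with $C\le V\le T$, a policy with $d$ periodically reset counts attains this rate up to a logarithm (Theorems 2 and 3). Thus no decay profile of bounded resolution has a better exponent than plain windows.

▷ At fixed resolution, matching NOC takes $(1+o(1))\log_2\log(T/V)$ counters (Corollary 1).

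Section II gives the model and Section III the results. Section IV credits the techniques, and Section V concludes. The proofs of the theorems are in the Appendix.

## II. Problem Formulation

### A. System Model

We use the model of [1]. There are $N$ contents of unit size and a cache of integer capacity $C\le N$. The request in slot $t\in\{1,\dots,T\}$ is a one-hot vector $x_t$. Before seeing it, the policy chooses caching probabilities $y_t\in[0,1]^N$ with $\|y_t\|_1\le C$. It earns $x_t^\top y_t$ hits. Superscripts index contents.

### B. Dynamic Regret of a Caching Policy

A *competitor* is a sequence $u_1,\dots,u_T\in\{0,1\}^N$ with $\|u_t\|_1=C$ that makes at most $V$ replacements, meaning $\frac12\sum_t\|u_{t+1}-u_t\|_1\le V$. For a policy $\sigma$,

$$\text{DA-Regret}_T(\sigma)=\max_{u}\sum_{t=1}^T x_t^\top(u_t-y_t).$$

*Remark:* With a constant stepsize $\eta$, the iteration of NOC has regret at most $(C+V)/\eta+\eta T/2$. This follows from Zinkevich's telescoping sum [10], since one replacement changes $\|u_t-y_{t+1}\|_2^2$ by at most $2$. For $V\ge C$, tuning $\eta$ gives $2\sqrt{VT}$, which is our benchmark.

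### C. Counter Policies

**Definition 1.** Let $d\ge1$ be an integer and let $B\ge1$. A *$(d,B)$-counter policy* fixes weights $w_{t,s}\in[-B,B]^d$, $s<t$, in advance. In slot $t$ it forms

$$z_t^i=\sum_{s<t}w_{t,s}\,x_s^i\in\mathbb R^d,\qquad i=1,\dots,N,$$

and plays $y_t=F_t(z_t)$, where $z_t=(z_t^1,\dots,z_t^N)$. The maps $F_t$ are arbitrary, except that any two request histories must satisfy

$$\|z_t-z_t'\|_\infty<1\quad\Longrightarrow\quad\|y_t-y_t'\|_\infty\le\tfrac12. \tag{1}$$

We call $B$ the *resolution*. Two families illustrate the definition.

*1) Window Counts:* If the weights are $0$ or $1$, the counters are integers and (1) holds automatically. Hence every function of $d$ sliding, cumulative or periodically reset counts is a $(d,1)$-counter policy. Examples are LFU with a fixed tie-breaking order and the caching probabilities of FTPL.

*2) Decayed Counts:* Take any weights in $[0,1]$, such as the exponential weights of LRFU. If $F_t$ is $K$-Lipschitz in the maximum norm, rescaling the weights gives a $(d,\max\{1,2K\})$-counter policy.

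A policy that also consults its previous cache state is outside this class.

## III. Lower Bound and Nearly Optimal Solution

Throughout, $\gamma_d=2^d/(2^{d+1}-1)$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### A. Lower Bound for All Counter Policies

**Theorem 1 (Lower bound).** There is an absolute constant $c$ with the following property. If $N\ge2C$ and $2C\le V\le T$, then every $(d,B)$-counter policy $\sigma$ has a request sequence on which

$$\text{DA-Regret}_T(\sigma)\ge(2dB)^{-cd^2}\,V\,(T/V)^{\gamma_d}.$$

Appendices A and B contain the proof. The policy may know $T$ and $V$. The bound holds in expectation under one request distribution that does not depend on the policy, so drawing the weights or the maps $F_t$ at random does not help.

### B. Nested Window Cache (NWC)

*1) Windows:* Choose powers of two $1\le n_1<\dots<n_d$ with $n_d\le n_1^2$. Split time into consecutive *level-$j$ blocks* of $Cn_j$ slots, so that the partitions are nested. In the current slot, let $s_j$ be the last slot before the current level-$j$ block. Let $z_j^i$ count the requests for $i$ seen so far in that block.

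*2) Plans:* A *plan* $b=(b_1,\dots,b_d)$ consists of vectors in $[0,1]^N$, each with sum $C$. Its *corrections* are $\Delta_j=b_j-b_{j+1}$, where $b_{d+1}=0$. Define

$$\theta_j=\frac1{4\sqrt{n_j}},\qquad R_j(a)=4\sqrt{n_j}\int_0^{|a|}\ln\Big(1+\frac{n_d}{n_j}x\Big)dx,$$

$$\kappa_j^i=\frac{20(s_1-s_j)}C+\min\{z_1^i,\,20n_1\}.$$

The score of a plan is

$$U(b)=\sum_{j=1}^d\sum_{i=1}^N\Big[z_j^i\Delta_j^i-\theta_j\kappa_j^i|\Delta_j^i|-R_j(\Delta_j^i)\Big]. \tag{2}$$

Each correction is credited with its gain in its own window and is charged for its size. The score is strictly concave.

> **Algorithm 1: Nested Window Cache (NWC).**
> **Input:** $C$ and $n_1,\dots,n_d$.
> In each slot $t$:
> 1. Reset $z_j$ to zero for every level $j$ at which a block begins.
> 2. Find the plan $b$ that maximizes (2), and play $y_t=b_1$.
> 3. Observe $x_t$ and add it to $z_1,\dots,z_d$.

NWC is a $(d,1)$-counter policy.

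### C. Analysis of Dynamic Regret

*1) Arbitrary Window Lengths:* Write $\Lambda_j=\ln(1+n_d/n_j)$.

**Theorem 2 (General bound).** For window lengths as above, every request sequence and every $V\ge0$,

$$\text{DA-Regret}_T(\text{NWC})=O\Bigg(\frac T{\sqrt{n_d}}+C\sqrt{n_d}+Vn_1+V\sum_{j<d}(d-j)\frac{n_{j+1}}{\sqrt{n_j}}\Lambda_j\Bigg).$$

Appendix C contains the proof. Informally, an abrupt change costs $n_1$ hits before the shortest window reacts. A change of relative size $n_j^{-1/2}$ is too weak for window $j$, and it costs $n_{j+1}/\sqrt{n_j}$ hits before the next window reacts.

*2) Tuned Window Lengths:* Balancing these costs gives the exponent of Theorem 1.

**Theorem 3 (Dynamic regret of NWC).** Let $d\ge1$ and $C\le V\le T$. With at most $d$ windows, whose parameters $n_j$ depend only on $d$ and $T/V$, every request sequence satisfies

$$\text{DA-Regret}_T(\text{NWC})=O\Big(V(T/V)^{\gamma_d}\big(1+2^{-d}\log(T/V)\big)\Big).$$

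Appendix D contains the proof.

### D. Comparison With NOC

*1) A Fixed Number of Counters:* Fix $d$, $B$, $C$ and $\delta\in(0,1)$, and let $N\ge2C$ and $V=T^\delta$. By Theorems 1 and 3, the best worst-case regret of a $(d,B)$-counter policy is, up to a factor of order $\log T$,

$$T^{\frac{1+\delta}2+\frac{1-\delta}{2^{d+2}-2}}.$$

The first summand is the exponent of NOC. Table II shows the default value $\delta=1/2$ of [1].

**Table II. Regret Exponents for $V=\sqrt T$**

| LFU, FTPL [1] | Best with $d=1$ | Best with $d=2$ | Best with $d=3$ | NOC [1] |
|---|---|---|---|---|
| $1$ | $5/6$ | $11/14$ | $23/30$ | $3/4$ |

*2) A Growing Number of Counters:*

**Corollary 1.** Fix $B$. Let $N\ge2C$, $V\ge2C$ and $T/V\to\infty$. For a $(d,B)$-counter policy to guarantee regret $O(\sqrt{VT})$, it is necessary that $d\ge(1-o(1))\log_2\log_2(T/V)$, and $d=\lceil\log_2\log_2(T/V)\rceil$ suffices.

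*Proof:* Put $L=T/V$, so that $VL^{\gamma_d}=\sqrt{VT}\,L^{1/(2^{d+2}-2)}$. If $2^d\ge\log_2L$, Theorem 3 gives $O(\sqrt{VT})$. Conversely, a guarantee of $K\sqrt{VT}$ and Theorem 1 imply $\log L\le2^{d+2}\big(\log K+cd^2\log(2dB)\big)$, which gives the bound on $d$. ∎

*Remark:* Some limit on resolution is needed in Theorem 1. With $B=T+1$, the single counter $Tz_1^i+z_2^i$ encodes two window counts. It therefore attains the exponent $4/7$ in place of $2/3$.

## IV. Related Work

### A. Learning-Based Caching

Paschos et al. [11] introduced gradient-based caching with static regret guarantees, and Bhattacharjee et al. [3] analyzed FTPL. Learned policies use window counts [4] or banks of exponentially decayed counters [12] as features. Those systems have further inputs, so Theorem 1 bounds only what their counter features can achieve alone.

### B. Techniques

The recursion $n_{j+1}\approx\lambda\sqrt{n_j}$ and its exponents are familiar from batched bandits [13], [14], where they describe rounds of feedback. Improving on a baseline at almost no cost goes back to [15], [16], and adding a learned correction to another learner's decision appears in [17]. The regularizer $R_j$ is of the kind used in parameter-free learning [5]. The first step of Lemma 1 follows the Fourier approach to anti-concentration of Esseen and Halász [18].

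## V. Conclusion

The advantage of NOC over counting policies extends to every fixed number of linear counters of bounded resolution. The gap in the exponent roughly halves with each added counter, and the rates meet at about $\log_2\log(T/V)$ counters.

We have not determined the logarithmic factor in Theorem 3 or the best dependence on $d$ and $B$ in Theorem 1. NWC solves a convex program in each slot. It is meant to show that the lower bound is sharp, and we make no empirical claim for it.

## Appendix: Proof

### A. A Lemma on Counters With Equal Means

Put $M=\lceil(10^5dB)^d\rceil$.

**Lemma 1.** Let $w_1,\dots,w_n\in[-B,B]^d$ and $p\in[3/8,5/8]^n$. Let $q\in\mathbb R^n$ satisfy $\|q\|_\infty\le M^{-2}$ and $\sum_sq_sw_s=0$. For $|m|\le M$, let $Y_m=\sum_sw_sX_s$, where the $X_s$ are independent Bernoulli variables with means $p_s+mq_s$. Let $f$ map the possible values of this sum to $[0,1]$, with $|f(z)-f(z')|\le1/2$ whenever $\|z-z'\|_\infty<1$. Then some $m\in\{1,\dots,M\}$ satisfies

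$$\mathbb E[1-f(Y_m)]+\mathbb E[f(Y_{-m})]\ge1/M.$$

Equal means do not make this immediate, because the fractional part of a counter can carry a second statistic. We remove that effect by averaging over $m$.

*Proof:* We use the Fourier pair

$$\psi(z)=\prod_{l=1}^d(1-|z_l|)_+=\int_{\mathbb R^d}e^{\mathrm i\omega\cdot z}h(\omega)\,d\omega,\qquad h(\omega)=\prod_{l=1}^d\frac{1-\cos\omega_l}{\pi\omega_l^2}.$$

Each factor of $h$ lies between $0$ and $\min\{1,\omega_l^{-2}\}$, and is at least $1/7$ on $[-1,1]$.

Let $\vartheta_s(\omega)\in(-\pi,\pi]$ be $\omega\cdot w_s$ reduced modulo $2\pi$, and let $Q=\sum_s\vartheta_s^2$. Put $\rho=1/(dB)$ and $\Omega=[-\rho,\rho]^d$. On $\Omega$ we have $\vartheta_s=\omega\cdot w_s\in[-1,1]$, so $Q$ is a quadratic form there. Set $D=\int_\Omega e^{-Q}>0$ and $A=(96dB)^d$.

*Step 1: An integral bound.* Tile $\mathbb R^d$ by the grid of cubes of side $\rho$. In one cube, let $\omega_0$ minimize $Q$. The function $\sqrt Q$ is even and subadditive. Hence every $\omega$ in the cube has $Q(\omega-\omega_0)\le4Q(\omega)$, and also $\omega-\omega_0\in\Omega$. The integral of $e^{-Q/64}$ over the cube is therefore at most $\int_\Omega e^{-Q/256}\le16^dD$, by scaling.

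The suprema of $h$ over the cubes sum to at most $(2+4/\rho)^d\le(6/\rho)^d$. Thus

$$\int h\,e^{-Q/64}\le AD. \tag{3}$$

*Step 2: Anti-concentration.* The characteristic function of $Y_m$ is

$$\varphi_m=\prod_s(1-r_s+r_se^{\mathrm i\vartheta_s}),\qquad r_s=p_s+mq_s\in[1/4,3/4].$$

A factor has squared modulus $1-4r_s(1-r_s)\sin^2(\vartheta_s/2)$, so its modulus is at most $e^{-\vartheta_s^2/32}$. By (3),

$$\mathbb E\,\psi(Y_m-z)\le AD\qquad\text{for every }z. \tag{4}$$

On $\Omega$ we also have $|\varphi_0|^2\ge\prod_s(1-\vartheta_s^2/4)\ge e^{-Q}$.

*Step 3: Changing $m$ is nearly a phase shift.* Let $\alpha=\sum_sq_s\vartheta_s$, which vanishes on $\Omega$. For $\chi(r,\vartheta)=e^{-\mathrm ir\vartheta}(1-r+re^{\mathrm i\vartheta})$ and $0\le r\le3/4$,

$$|\partial_r\chi|=\big|e^{\mathrm i\vartheta}-1-\mathrm i\vartheta-\mathrm i\vartheta r(e^{\mathrm i\vartheta}-1)\big|\le\tfrac54\vartheta^2.$$

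We have $\varphi_me^{-\mathrm im\alpha}=e^{\mathrm i\sum_sp_s\vartheta_s}\prod_s\chi(r_s,\vartheta_s)$. Its derivative in the real variable $m$ has modulus at most

$$\tfrac54M^{-2}e^{\pi^2/32}\,Qe^{-Q/32}\le50M^{-2}e^{-Q/64}.$$

Hence $|\varphi_m-\varphi_0e^{\mathrm im\alpha}|\le50e^{-Q/64}/M$.

Let $\Gamma_m=\mathbb E\,\psi(Y_m-Y'_{-m})$, where $Y'_{-m}$ is an independent copy of $Y_{-m}$. Then $\Gamma_m=\int h\,\varphi_m\overline{\varphi_{-m}}$, and (3) gives

$$\Big|\Gamma_m-\int h\,|\varphi_0|^2e^{2\mathrm im\alpha}\Big|\le100AD/M.$$

*Step 4: Averaging.* The Fejér weights $\pi_m=(M-|m|)/M^2$, for integers $|m|<M$, sum to one. They satisfy $\sum_m\pi_me^{\mathrm im\beta}=\big|M^{-1}\sum_{l=1}^Me^{\mathrm il\beta}\big|^2\ge0$. Averaging with these weights and keeping only the integral over $\Omega$ gives

$$\sum_m\pi_m\Gamma_m\ge7^{-d}D-100AD/M.$$

Now $\pi_0\Gamma_0\le AD/M$ by (4), $\Gamma_{-m}=\Gamma_m$, and $M\ge103\cdot7^dA$. So some $m\ge1$ has $\Gamma_m\ge2AD/M$.

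Finally, $1-f(z)+f(z')\ge1/2$ wherever $\psi(z-z')>0$. Independence and (4) yield

$$\tfrac12\Gamma_m\le AD\big(\mathbb E[1-f(Y_m)]+\mathbb E[f(Y_{-m})]\big),$$

which proves the lemma. ∎

### B. Proof of Theorem 1

*Step 1: The requests.* Let $\lambda=(T/V)^{\gamma_d}$. In this proof, for $-1\le j\le d$, let $n_j$ be the least power of two that is at least $\lambda^{2-2^{-j}}$. Then

$$n_{-1}=1,\qquad n_d\le2T/V,\qquad n_j/\sqrt{n_{j-1}}\ge\lambda/\sqrt2\quad(0\le j\le d). \tag{5}$$

For $0\le j\le d$, put $a_j=1/(20d\sqrt{n_{j-1}})$ and split time into level-$j$ blocks of $Cn_j$ slots. Call the first $\lfloor V/(2C)\rfloor$ level-$d$ blocks *epochs*. They contain between $Vn_d/4$ and $T$ slots in total. For slots $s,t$ of one epoch, let $\ell(s,t)\in\{0,\dots,d\}$ be the lowest level at which they share a block.

Group $2C$ contents into $C$ pairs, each with a first and a second member. For each pair and each epoch, draw independently and uniformly a level $J\in\{0,\dots,d\}$, a slot $\tau$ of the epoch, and a vector $\xi=(\xi_0,\dots,\xi_d)\in[-1,1]^{d+1}$. The *bias* of the pair in slot $s$ of that epoch is

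$$\mu_s=\begin{cases}a_J\,\xi_J,&\ell(s,\tau)\le J,\\ a_J\,(1+\xi_{\ell(s,\tau)}),&\ell(s,\tau)>J.\end{cases}$$

Note that $|\mu_s|\le1/10$. Each slot independently picks a uniform pair. It requests the first member with probability $1/2+\mu_s$, and the second member otherwise. After the epochs, all requests go to one fixed first member.

The competitor holds the first member of each pair, except that it holds the second while the bias is negative. This happens on at most one block per pair and epoch, so it makes at most $V$ replacements. It hits every request after the epochs.

For a pair, let $\bar y_t$ be the policy's caching probability for its first member, and define

$$\mathcal E_t=|\mu_t|\cdot\big|\bar y_t-\mathbf 1\{\mu_t\ge0\}\big|.$$

The request probabilities are $(1/2\pm\mu_t)/C$, and $\|y_t\|_1\le C$. So the expected regret in slot $t$ is at least the average of $\mathbb E\,\mathcal E_t$ over the pairs. It suffices to prove, for every pair and every slot $t$ of an epoch,

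$$\mathbb E\,\mathcal E_t\ge M^{-O(d)}\lambda/n_d. \tag{6}$$

Summing (6) over the slots then gives the theorem, because $M^{O(d)}=(2dB)^{O(d^2)}$.

*Step 2: A direction that the counters miss.* Fix the pair and $t$. Condition on the pairs picked before $t$, on all requests before the epoch, and on all requests to other pairs before $t$. This information is independent of the triple $(J,\tau,\xi)$ of our pair and epoch.

Let $P_l$ be the set of slots $s<t$ of the epoch that picked our pair and have $\ell(s,t)=l$. By Markov's inequality, with probability at least $1/2$,

$$|P_0\cup\dots\cup P_l|\le2dn_l\qquad\text{for all }0\le l<d. \tag{7}$$

Assume (7). For $s\in\bigcup_lP_l$, let $X_s$ indicate a request for the first member, and put $Y=\sum_sw_{t,s}X_s$. The counters of the two members equal a constant plus $Y$ and a constant minus $Y$. All other counters are fixed. By (1), $\bar y_t=f(Y)$ for a function $f$ as in Lemma 1.

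The $d+1$ vectors $\sum_{s\in P_l}w_{t,s}$ lie in $\mathbb R^d$. Hence there are $v\in\mathbb R^{d+1}$ and a level $j$ with

$$\sum_{l=0}^dv_l\sum_{s\in P_l}w_{t,s}=0,\qquad\|v\|_\infty=v_j=1.$$

Condition further on the event that $J=j$ and $\ell(t,\tau)\le j$. It has probability $n_j/((d+1)n_d)$ and is independent of $\xi$. On this event, the bias is $a_j\xi_j$ in slot $t$ and on $P_0\cup\dots\cup P_j$. It is $a_j(1+\xi_l)$ on $P_l$ for $l>j$.

*Step 3: Applying the lemma.* Fix $\zeta$ in the cube $Z=[-M^{-2}/2,\,M^{-2}/2)^{d+1}$. Let $p_s$ be the mean of $X_s$ when $\xi=\zeta$, and put $q_s=a_jv_l/M^2$ on $P_l$. These satisfy the hypotheses of Lemma 1.

When $\xi=\zeta+mv/M^2$ with $|m|\le M$, the mean of $X_s$ is exactly $p_s+mq_s$ on $P_j\cup\dots\cup P_d$. On the other slots it differs from $p_s+mq_s$ by at most $2a_j/M$, and by (7) there are at most $2dn_{j-1}$ of them.

For Bernoulli means in $[1/4,3/4]$, the relative entropy is at most $16/3$ times the squared difference. By Pinsker's inequality, the total variation distance between the laws of $Y$ and $Y_m$ is at most

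$$\sqrt{\tfrac12\cdot2dn_{j-1}\cdot\tfrac{16}3\,(2a_j/M)^2}\le\frac1{4M}.$$

Take the $m$ given by Lemma 1. At the two points $\xi=\zeta\pm mv/M^2$, the bias $\mu_t$ has sign $\pm$ and magnitude at least $a_j/(2M^2)$. The conditional expectations of $\mathcal E_t$ at these two points therefore sum to at least

$$\frac{a_j}{2M^2}\Big(\frac1M-\frac2{4M}\Big)=\frac{a_j}{4M^3}.$$

The cubes $Z+mv/M^2$, for integers $1\le|m|\le M$, lie in $[-1,1]^{d+1}$. They are disjoint because $v_j=1$. Sum over all these $m$, integrate over $\zeta$, and remove the conditioning. This gives

$$\mathbb E\,\mathcal E_t\ge\frac12\,\min_{0\le j\le d}\ \frac{n_j}{(d+1)n_d}\cdot(2M^2)^{-(d+1)}\cdot\frac{a_j}{4M^3}.$$

By (5), $n_ja_j\ge\lambda/(30d)$, which proves (6). ∎

### C. Proof of Theorem 2

Put $\epsilon_j=\sqrt{n_j}/(4n_d)$, so that $\sum_j\epsilon_j\le n_d^{-1/2}$. The convex function $R_j$ satisfies

$$R_j''(a)=\frac1{\epsilon_j+\theta_j|a|},\qquad|R_j'(a)|\le4\sqrt{n_j}\,\Lambda_j\quad(|a|\le1). \tag{8}$$

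*1) Two Reductions:* Fix a competitor. Append requests for a content in its final cache until the horizon $T'\le T+Cn_d$ is a multiple of $Cn_d$. This cannot decrease the regret.

Next, suppose the competitor makes $V_I$ replacements inside a level-1 block $I$. It then holds at most $C+V_I$ distinct contents during $I$. Replace it on $I$ by the $C$ of these that are requested most often in $I$. Each omitted content has at most $n_1$ requests. The new cache is within $V_I$ replacements of both the first and the last old cache of $I$.

At a cost of $Vn_1$ hits, we may thus assume that the competitor $u$ is constant on level-1 blocks and makes at most $2V$ replacements.

*2) Potentials:* Let $I$ be a level-$j$ block, and let $S(I)$ be the set of contents whose status under $u$ is constant on $I$. An *$I$-plan* consists of vectors $b_j,\dots,b_d\in[0,1]^{S(I)}$, each with sum $\sum_{i\in S(I)}u^i$. Its corrections are defined as before.

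For $l\ge j$, let $s_l$ be the last slot before the level-$l$ block containing $I$. Let $z_l^i(t)$ count the requests for $i$ in $(s_l,t]$. If $I=(t_0,t_1]$, define for $t_0\le t\le t_1$

$$\Phi_I(t)=\max_{I\text{-plans}}\ \sum_{l\ge j}\sum_{i\in S(I)}\Big[z_l^i(t)\Delta_l^i-\frac{20\theta_l(t-s_l)}C|\Delta_l^i|-R_l(\Delta_l^i)\Big]. \tag{9}$$

Let $H(I,S)$ be the number of hits of $u$ during $I$ on contents in $S$, and put

$$W(I)=H(I,S(I))-\big(\Phi_I(t_1)-\Phi_I(t_0)\big).$$

**Lemma 2.** On a level-1 block $I$, the regret of NWC against $u$ is at most $W(I)+|I|/\sqrt{n_d}$.

*Proof:* Consider a request for content $i$. Let $U$ be the score before it and $\hat b$ its maximizer. Let $U^+$ be the score after the request is counted, with no reset and with the $s_j$ unchanged. Then

$$U^+(b)=U(b)+b_1^i-\mathbf 1\{z_1^i<20n_1\}\sum_j\theta_j|\Delta_j^i|.$$

We claim that

$$\max U^+\le\max U+\hat b_1^i+\sum_j\epsilon_j. \tag{10}$$

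Suppose first that $z_1^i<20n_1$. Let $\mathcal D_j=R_j(\Delta_j^i)-R_j(\hat\Delta_j^i)-R_j'(\hat\Delta_j^i)(\Delta_j^i-\hat\Delta_j^i)$. Since $U+\sum_jR_j(\Delta_j^i)$ is concave and $\hat b$ is optimal, $U(b)\le U(\hat b)-\sum_j\mathcal D_j$. Since $b_1^i=\sum_j\Delta_j^i$, it suffices to show for each $j$ that

$$x-\theta_j|\Delta_j^i|-\mathcal D_j\le\epsilon_j,\qquad\text{where }x=\Delta_j^i-\hat\Delta_j^i.$$

This is clear for $x\le0$. For $x>0$, put $g=\epsilon_j+\theta_j|\Delta_j^i|+\theta_jx$. By (8), $\mathcal D_j\ge x^2/(2g)\ge\sqrt2\,x-g$. The inequality follows because $\theta_j\le1/4<\sqrt2-1$.

Suppose next that $z_1^i\ge20n_1$. We show that $\hat b_1^i=1$, which gives (10). The support of $\hat b_1$ has at least $C$ contents, so one of them, $i'$, has $z_1^{i'}\le n_1$. Since $n_d\le n_1^2$, we have $\Lambda_1\le\sqrt{n_1}$. The level-1 penalty of each content therefore has slope at most $5n_1+4n_1$. If $\hat b_1^i<1$, moving mass from $i'$ to $i$ in $\hat b_1$ would raise $U$ at rate at least $20n_1-n_1-18n_1>0$, a contradiction.

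For a level-1 block, $S(I)$ is the whole library. At the start of the block, $\max U=\Phi_I(t_0)$. After its last request, $\max U^+\ge\Phi_I(t_1)$, because $\kappa_j^i\le20(t_1-s_j)/C$. Summing (10) proves the lemma. ∎

*3) Passing to a Longer Window:* We use the flow decomposition theorem [19, Ch. 3] in the following form. Every real flow on a finite directed graph is a sum of weighted simple paths and cycles, each agreeing in sign with the flow on every arc it uses. The paths run from nodes with positive net outflow to nodes with negative net outflow. Their total weight is half the sum of the absolute net outflows.

**Lemma 3.** Let $1\le j<d$, let $I'$ be a level-$(j+1)$ block, and let $r=N-|S(I')|$. Summing over the level-$j$ blocks $I\subset I'$,

$$\sum_IW(I)\le W(I')+O\Big((d-j)\,r\,\frac{n_{j+1}}{\sqrt{n_j}}\Lambda_j\Big).$$

*Proof:* Fix $I=(t_0,t_1]$. Write $S=S(I)$ and $S'=S(I')$, so that $S'\subseteq S$ and $|S\setminus S'|\le r$. For a plan on either set, let $G_t$ denote the sum of its terms in (9) over the levels $l>j$.

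Let $b$ attain $\Phi_I(t_0)$ and let $b'$ attain $\Phi_{I'}(t_1)$. The level-$j$ terms are nonpositive at $t_0$. Hence

$$\Phi_I(t_0)\le G_{t_0}(b),\qquad\Phi_{I'}(t_1)=G_{t_1}(b'). \tag{11}$$

We will nearly swap $b$ and $b'$ on $S'$ while preserving their sums. Form a graph with hubs $h_j,\dots,h_d$ and nodes $(i,l)$ for $i\in S'$ and $j<l\le d$. Its arcs are $h_l\to(i,l)$ and $(i,l)\to(i,l-1)$, where $(i,j)$ means $h_j$.

An array $f=(f_l^i)$, with $f_{d+1}=0$, defines the flow $f_l^i-f_{l+1}^i$ on the first arc and $f_l^i$ on the second. These are exactly the flows conserved at all nodes other than hubs. Moreover, $\sum_if_l^i$ is the total net outflow of $h_l,\dots,h_d$.

Take $f=b-b'$ on $S'$. For each $l>j$,

$$\Big|\sum_{i\in S'}f_l^i\Big|=\Big|\sum_{i\in S\setminus S'}(u^i-b_l^i)\Big|\le r,$$

where $u^i$ is the status of $i$ on $I$. So each hub has absolute net outflow at most $2r$. The paths in a decomposition of $f$ thus have total weight at most $\nu=2(d-j)r$. Let $o$ be the array of their sum. It has three properties:

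- On every arc, the flow of $o$ lies between zero and the flow of $f$.
- For every $l$, $\sum_io_l^i=\sum_if_l^i$, because cycles have no net outflow.
- At every hub, the absolute flows of $o$ on the incident arcs sum to at most $2\nu$, because the paths are simple.

For levels $l>j$, define $\tilde b'=b-o$ on $S'$. Define $\tilde b=b'+o$ on $S'$ and $\tilde b=b$ on $S\setminus S'$. Complete $\tilde b$ by setting $\tilde b_j=b'_{j+1}$ on $S'$ and $\tilde b_j=u$ on $S\setminus S'$. By the first two properties, $\tilde b$ is an $I$-plan and $\tilde b'$ is an $I'$-plan.

For $i\in S'$ and $l>j$, the two new corrections lie between the two old ones and have the same sum. Each term of (9) is concave, so

$$G_{t_0}(\tilde b)+G_{t_0}(\tilde b')\ge G_{t_0}(b)+G_{t_0}(b'). \tag{12}$$

Let $\tilde\Delta$ and $\Delta'$ be the corrections of $\tilde b$ and $b'$. The third property and $r\le\nu$ give

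$$\|\tilde\Delta_j\|_1\le3\nu,\qquad\|\tilde\Delta_l\|_1\le\|\Delta_l'\|_1+3\nu\quad(l>j). \tag{13}$$

Let $X^i$ count the requests for $i$ in $I$. Every plan satisfies

$$G_{t_1}-G_{t_0}=\sum_iX^ib_{j+1}^i-20n_j\sum_{l>j}\theta_l\|\Delta_l\|_1. \tag{14}$$

By (8) and (13), the level-$j$ terms of $\tilde b$ at $t_1$ sum to at least $\sum_iX^i\tilde\Delta_j^i-3\nu(5+4\Lambda_j)\sqrt{n_j}$. Also $n_j\sum_{l>j}\theta_l=O(\sqrt{n_j})$ and $\Lambda_j\ge\ln2$. Evaluate (9) at $\tilde b$, apply (14) to both $\tilde b$ and $b'$, and use (13). This gives

$$\Phi_I(t_1)\ge G_{t_0}(\tilde b)+G_{t_1}(b')-G_{t_0}(b')+H(I,S\setminus S')-O(\nu\sqrt{n_j}\Lambda_j).$$

Now use (12), (11) and $G_{t_0}(\tilde b')\le\Phi_{I'}(t_0)$ to obtain

$$W(I)\le H(I,S')-\big(\Phi_{I'}(t_1)-\Phi_{I'}(t_0)\big)+O(\nu\sqrt{n_j}\Lambda_j).$$

Summing over the $n_{j+1}/n_j$ blocks $I$ proves the lemma. ∎

*4) Completing the Proof:* For a level-$d$ block $I=(t_0,t_1]$ we have $\Phi_I(t_0)\le0$. Taking $b_d=u$ on $S(I)$ at time $t_1$ gives $W(I)\le(5+4\ln2)C\sqrt{n_d}$. The level-$d$ blocks therefore contribute $O(T'/\sqrt{n_d})$ in total.

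Each replacement changes the status of two contents. So at each level, the numbers $r$ in Lemma 3 sum to at most $4V$. Apply Lemma 2, apply Lemma 3 for $j=1,\dots,d-1$, and add the cost $Vn_1$ of the reduction. Since $T'\le T+Cn_d$, this is the stated bound. ∎

### D. Proof of Theorem 3

Let $L=T/V$, and define

$$k=\lfloor(1-\gamma_d)\log_2L\rfloor+1,\qquad g=\Big\lceil\frac k{2^d-1}\Big\rceil,\qquad\beta_m=2g(2^m-1)+4m.$$

Then $1\le g\le k$ and $g\le2+(\log_2L)/(2^{d+1}-1)$. Hence $2^{k+g}\le8L^{\gamma_d}$ and $T2^{-k}\le VL^{\gamma_d}$.

Let $d'$ be the least positive integer with $\beta_{d'-1}\ge k-g$. We have $d'\le d$, since $\beta_{d-1}\ge g(2^d-2)\ge k-g$. Use $d'$ windows, with

$$n_1=2^{k+g},\qquad n_j=2^{2k-\beta_{d'-j}}\quad(2\le j\le d').$$

By the choice of $d'$, these numbers increase strictly and $n_1\ge2^{2k-\beta_{d'-1}}$. Also $n_{d'}=4^k\le n_1^2$. This includes the case $d'=1$, in which $g=k$.

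For $m=d'-j\ge1$,

$$\frac{n_{j+1}}{\sqrt{n_j}}\le2^{k+\beta_m/2-\beta_{m-1}}=2^{k+g+4-2m},\qquad\Lambda_j\le\beta_m\le4g\,2^m.$$

The sum in Theorem 2 is therefore at most $64g\,2^{k+g}\sum_{m\ge1}m2^{-m}=128g\,2^{k+g}$. Since $C\le V$, the regret is

$$O\big(T2^{-k}+Vg\,2^{k+g}\big)=O\big(VL^{\gamma_d}(1+2^{-d}\log L)\big).\qquad∎$$
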